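# Minimax Regret of Risk-Averse Bayesian Optimization with an Uncontrollable Continuous Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is often applied to systems whose outcome depends on a random context that can be observed but not chosen. When bad outcomes matter more than the average, the objective is a risk measure such as conditional value at risk (CVaR), and the optimal regret has been unknown. In this paper, we determine its exponent for Matérn-$\nu$ functions of a $D_x$-dimensional decision and a $D_c$-dimensional context. With $D=D_x+D_c$, the minimax regret for CVaR is $T^{\kappa+o(1)}$, where
$$\kappa=\max\Big\{\frac{2\nu+3D}{4\nu+4D},\ \frac{\nu+D-D_c/2}{2\nu+D}\Big\}.$$
This is polynomially smaller than the existing bounds, including those that let the learner choose the context. The same exponent holds for every law-invariant coherent risk measure of tail index at least $1/2$, except the mean, provided the unknown context density is smooth enough. For $\nu\ge1$ we also determine the exponent for more tail-sensitive distortion measures, including total variation robustness with a fixed radius. Our main algorithm learns the context density online by kernel density estimation and applies optimism only to a linear lower bound on the risk.

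## 1 Introduction

Bayesian optimization (BO) optimizes an expensive black-box function from few noisy evaluations. In applications such as inventory control and portfolio selection, the outcome also depends on a context drawn by the environment. A decision that is good on average may then be unacceptable under unfavorable contexts. This motivates optimizing a risk measure (Cakmak et al. 2020; Nguyen et al. 2021a,b) or a distributionally robust objective (Kirschner et al. 2020).

The theory of these objectives is much less complete than that of standard BO. Most algorithms need the context distribution, or must choose the context. Their regret bounds are expressed through the information gain $\gamma_T$ on the joint decision–context space, and are of order at least $\sqrt{T\gamma_T}$. To our knowledge, no matching lower bound is known for CVaR. It has therefore been open how much risk aversion costs.

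Huang et al. (2024) studied the risk-neutral problem with an unknown continuous context distribution. Their key observation is that every evaluation reveals a context sample, whichever decision is made. The density can thus be learned online by kernel density estimation (KDE), and its error can be separated from the rest of the regret. We carry this idea over to risk measures. By itself it does not give the optimal rate, because pointwise confidence bands still incur the joint information gain. We combine it with the convexity of risk: one adverse reweighting of the context suffices to show that a decision is bad, and it is much cheaper to evaluate than the whole loss profile.

In this paper, we propose two algorithms and prove matching lower bounds. The first algorithm handles any law-invariant coherent risk measure. The second is specific to CVaR and needs no smoothness of the density. One consequence is that CVaR has the same regret exponent as the mean exactly when $2\nu D_c\le D_x^2-D_c^2$. Otherwise it is polynomially harder.

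## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^{D_x}$ and $\mathcal C=[0,1]^{D_c}$, with $D_x,D_c\ge1$ and $D=D_x+D_c$. We use the frequentist setting. The reproducing kernel Hilbert space of the Matérn-$\nu$ kernel on $\mathcal X\times\mathcal C$ is, up to equivalent norms, the Sobolev space $H^s$ with $s=\nu+D/2$ (Wendland 2005). We assume that the unknown loss $f$ satisfies $\|f\|_{H^s}\le1$. Then $f$ is Hölder continuous and $|f|\le B$ for a constant $B$.

At iteration $t$, the learner chooses $x_t\in\mathcal X$. It then observes a context $c_t\sim p$ and the value $y_t=f(x_t,c_t)+\xi_t$. The contexts and the noises $\xi_t\sim\mathcal N(0,1)$ are independent of each other and of the past. Other fixed norm bounds and noise levels change only constants.

**Assumption 1.** The unknown density satisfies $p_-\le p\le p_+$ for known constants $0<p_-\le1\le p_+$.

Throughout, $C$ denotes a constant that may change between occurrences. It depends on fixed problem parameters, but not on $T$ or $f$. The notation $\tilde{\mathcal O}$ hides powers of $\log T$, and $T\ge3$.

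### 2.2 Risk-Averse Bayesian Optimization

Let $\rho$ be a law-invariant coherent risk measure on bounded random variables. That is, $\rho(Z)$ depends only on the law of $Z$, and $\rho$ is monotone, subadditive, positively homogeneous and translation equivariant. Write $\rho_p(g)$ for the risk of $g(c)$ when $c\sim p$. The objective and the regret are
$$F(x)=\rho_p(f(x,\cdot)),\qquad R_T=\mathbb E\sum_{t=1}^T\Big(F(x_t)-\min_xF(x)\Big).$$

We use three standard facts (Kusuoka 2001; Jouini, Schachermayer, and Touzi 2006; Föllmer and Schied 2016, Chapter 4).

- **(R1)** There is a set $\Psi$ of concave nondecreasing functions on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$, such that $\rho(Z)=\sup_{\psi\in\Psi}\int_0^\infty\psi(\mathbb P(Z>z))\,dz$ for $Z\ge0$. If one $\psi$ suffices, $\rho$ is a *distortion measure*, and it is additive on comonotone variables.
- **(R2)** $\rho_p(g)=\sup_{q\in\mathcal Q(p)}\int qg$, where $\mathcal Q(p)$ is the set of densities $q$ with $\int qg'\le\rho_p(g')$ for all bounded $g'$.
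- **(R3)** $\rho(\mathbb E[Z\mid\mathcal G])\le\rho(Z)$ for every $\sigma$-field $\mathcal G$.

**Definition 1 (Tail index).** Let $\varphi(u)=\sup_{\psi\in\Psi}\psi(u)$ be the risk of a Bernoulli$(u)$ loss. The tail index of $\rho$ is $\theta=\lim_{u\to0}\log\varphi(u)/\log u\in[0,1]$, when the limit exists.

For example, $\mathrm{CVaR}_\tau(Z)=\min_\beta\{\beta+\mathbb E(Z-\beta)_+/\tau\}$ with $\tau\in(0,1)$ has $\theta=1$. The worst expectation over a $\chi^2$ ball of fixed radius has $\theta=1/2$, as does the mean plus the upper semideviation. Kullback–Leibler and total variation balls have $\theta=0$. The ball $\|q-p\|_1\le\delta$ gives the distortion measure with $\psi(u)=\min\{1,u+\delta/2\}$ for $u>0$.

Earlier work can be grouped by objective.

**Stochastic optimization** takes $\rho$ to be the mean. Kirschner and Krause (2019) assumed a known context distribution, and Huang et al. (2024) estimated it by KDE. The latter also used a shrinking total variation ball, while still measuring regret by the mean.

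**Risk optimization** was studied by Cakmak et al. (2020). Nguyen et al. (2021a,b) bounded the regret for value at risk and CVaR, and Margraf et al. (2026) treated CVaR with unknown hyperparameters. These methods choose the context. Inatsu (2025) also considered uncontrollable contexts. These analyses rely on confidence bands on the joint space. The standard estimate of $\gamma_T$ (Vakili, Khezeli, and Picheny 2021) makes $\sqrt{T\gamma_T}$ of order $T^{(\nu+D)/(2\nu+D)}$ up to logarithms. This is the optimal rate for optimizing over all $D$ coordinates (Scarlett, Bogunovic, and Cevher 2017).

**Distributionally robust optimization** was brought to BO by Kirschner et al. (2020), and developed by Tay et al. (2022) and Husain, Nguyen, and van den Hengel (2023). With uncontrollable contexts, the bound of Kirschner et al. contains the sum of the radii of the ambiguity sets, which is linear in $T$ for a fixed radius.

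### 2.3 Kernel Density Estimation

**Assumption 2.** The density $p$ has Hölder norm of order $r>0$ at most a known constant $L\ge1$.

We use a projection kernel, which has no boundary bias. Let $m=\lceil\max\{s,r\}\rceil$, or $m=\lceil s\rceil$ when Assumption 2 is not used. For $h=2^{-j}$, let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of coordinate degree at most $m$ on each dyadic cube of side $h$ in $\mathcal C$. Its kernel $K_h(c,c')$ vanishes unless $c$ and $c'$ share a cube, and $|K_h|\le Ch^{-D_c}$.

At iteration $t\ge2$, take a dyadic $h_t\asymp t^{-1/(2r+D_c)}$ and form $\frac1{t-1}\sum_{i<t}K_{h_t}(\cdot,c_i)$. Clip this function to $[p_-,p_+]$ and normalize it to obtain $\hat p_t$. Set $\hat p_1\equiv1$ and $\delta_t=\|\hat p_t-p\|_\infty$.

**Lemma 1.** Under Assumptions 1 and 2, $C^{-1}\le\hat p_t\le C$ and $\mathbb E\delta_t\le Ct^{-r/(2r+D_c)}\log T$. Moreover, $|\rho_{\hat p_t}(g)-\rho_p(g)|\le C\|g\|_\infty\delta_t$ for every bounded $g$.

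## 3 Risk-Averse Bayesian Optimization with Kernel Density Estimation

Both algorithms use a regression estimate $\hat f_t$ to guess which contexts are adverse for each decision. The guess defines a surrogate loss
$$\ell_t(x)=\beta_{t,x}+\int w_{t,x}(c)\big(f(x,c)-\beta_{t,x}\big)p(c)\,dc,\tag{1}$$
which is affine in $f$. An adversarial bandit algorithm is then run on these losses. The two algorithms differ only in the weights $w_{t,x}$ and offsets $\beta_{t,x}$.

The regret involves the exponents
$$\kappa_1=\frac{2\nu+3D}{4\nu+4D},\qquad\kappa_2(\vartheta)=\frac{\nu+D-\vartheta D_c}{2\nu+D},\qquad\kappa(\vartheta)=\max\{\kappa_1,\kappa_2(\vartheta)\}.$$
The first is the cost of finding the adverse contexts. The second is the cost of searching over decisions.

### 3.1 RBO-KDE

Fix $\vartheta\in[0,1/2]$ such that $\varphi(u)\le Cu^\vartheta$. The choice $\vartheta=0$ is always valid. Let $\mathcal X_T$ be a grid of at most $T^C$ decisions with $\min_{\mathcal X_T}F\le\min_{\mathcal X}F+C/T$, which exists by Hölder continuity. Let $h_*$ be the smallest number of the form $2^{-j}$ that is at least $T^{-1/(2s)}$, and put
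$$V=h_*^{-(1-2\vartheta)D_c}\log T,\qquad\epsilon=\sqrt V\,h_*^{\nu+D_c/2},\qquad\eta=\frac1{T\epsilon}.$$

For a cube $Q$, let $v_Q$ be the vector of monomials of coordinate degree at most $m$, in the coordinates that map $Q$ to the unit cube. We scale it by a constant so that $\|v_Q\|\le1$.

The algorithm keeps a distribution $\pi_t$ on $\mathcal X_T$. For each dyadic cube $Q\subset\mathcal X$ of side $h_*$ and $x,x'\in Q$, define
$$\Sigma_{t,Q}=\tfrac1TI+\sum_{z\in Q\cap\mathcal X_T}\pi_t(z)v_Q(z)v_Q(z)^\top,\qquad k_t(x,x')=v_Q(x)^\top\Sigma_{t,Q}^{-1}v_Q(x').$$
Set $k_t=0$ across different cubes. For $x\in Q$, the loss estimate and the bonus are
$$X_t(x)=\beta_{t,x}+k_t(x,x_t)\,w_{t,x}(c_t)\,(y_t-\beta_{t,x}),$$
$$b_t(x)=C_0\Big(\sqrt{k_t(x,x)/T}+\epsilon\sqrt{\pi_t(Q)k_t(x,x)}+\eta Vk_t(x,x)\Big),$$
where $C_0$ is a sufficiently large constant. Let $\bar X_t$ be $X_t$ clipped to $[-1/\eta,1/\eta]$, and let $\hat\ell_t=\bar X_t-b_t$.

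The procedure is given in Algorithm 1. Line 3 updates the density estimate, and line 4 updates a locally adaptive polynomial regression. Line 5 finds a nearly worst reweighting for the estimated loss, smooths it, and converts it into an importance weight. Lines 6 and 7 perform one step of exponential weights.

> **Algorithm 1: RBO-KDE**
>
> 1. Let $\pi_1$ be uniform on $\mathcal X_T$.
> 2. **For** $t=1,\dots,T$, perform lines 3–7.
> 3. Compute the KDE $\hat p_t$.
> 4. Compute the regression estimate $\hat f_t$ of Appendix A.2.
> 5. For each $x\in\mathcal X_T$, find $q_{t,x}\in\mathcal Q(\hat p_t)$ with $\int q_{t,x}\hat f_t(x,\cdot)\ge\rho_{\hat p_t}(\hat f_t(x,\cdot))-1/T$. Set $w_{t,x}=(\Pi_{h_*}q_{t,x})/\hat p_t$ and $\beta_{t,x}=0$.
> 6. Draw $x_t\sim\pi_t$, and observe $c_t$ and $y_t$.
> 7. Set $\pi_{t+1}(x)\propto\pi_t(x)\exp(-\eta\hat\ell_t(x))$.

**Theorem 1.** Under Assumptions 1 and 2, RBO-KDE satisfies
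$$R_T=\tilde{\mathcal O}\Big(T^{\kappa(\vartheta)}+T^{\frac{r+D_c}{2r+D_c}}\Big).$$
The second term is dominated by the first when $r\ge D_c(1/2+\nu/D)$. If $p$ is known, setting $\hat p_t=p$ removes both this term and Assumption 2.

For every $\vartheta>0$, we have $\kappa(\vartheta)<(\nu+D)/(2\nu+D)$. A learner that knows $p$ and can choose contexts may simply draw them from $p$. Theorem 1 therefore improves on $\sqrt{T\gamma_T}$ in that setting as well.

We sketch the proof, which is given in Appendix A.4. For the best grid point $x^\circ$, write
$$F(x_t)-F(x^\circ)=\big(F(x_t)-\ell_t(x_t)\big)+\big(\ell_t(x_t)-\ell_t(x^\circ)\big)+\big(\ell_t(x^\circ)-F(x^\circ)\big).\tag{2}$$
This follows the three-term decomposition of Huang et al. (2024), and the KDE error again enters through the outer terms. By (R2), the last term is small however poor $\hat f_t$ is at $x^\circ$. The regression therefore needs to be accurate only on average over the decisions actually played. The middle term is the regret of a linear bandit whose dimension is of order $h_*^{-D_x}$.

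Several components are borrowed. The bandit step is exponential weights for linear losses (Bubeck, Cesa-Bianchi, and Kakade 2012), with a bonus in the style of Bartlett et al. (2008) and Neu, Olkhovskaya, and Vakili (2024). Local polynomial features for bandits appear in Liu, Wang, and Singh (2021). Namkoong and Duchi (2016) treated robust optimization as a game between online learners. The regression combines the selective data sets of Auer (2002), adaptation in the spirit of Lepski (1990), and the partitions of Birman and Solomjak (1967).

### 3.2 RBO-CVaR

For CVaR, the adverse contexts are described by one threshold per decision (Rockafellar and Uryasev 2000). Since $c_t$ does not depend on $x_t$, each observed context can update all the thresholds. Algorithm 2 uses this in place of the density estimate.

> **Algorithm 2: RBO-CVaR**
>
> Run Algorithm 1 with $\vartheta=1/2$, $\beta_{1,x}=0$, and the following changes.
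>
> 1. Omit line 3.
> 2. Replace line 5 by $w_{t,x}(c)=\mathbf 1\{\hat f_t(x,c)>\beta_{t,x}\}/\tau$.
> 3. After line 7, let $\beta_{t+1,x}$ be $\beta_{t,x}-(1-w_{t,x}(c_t))/\sqrt T$ clipped to $[-B,B]$.

**Theorem 2.** For $\rho=\mathrm{CVaR}_\tau$, under Assumption 1 alone, RBO-CVaR satisfies $R_T=\tilde{\mathcal O}(T^{\kappa(1/2)})$.

## 4 Lower Bounds

The following bounds hold even if the learner is told that $p$ is uniform.

**Theorem 3.** Fix $\zeta>0$. For all sufficiently large $T$, every algorithm satisfies the following.

1. If $\rho$ is not the mean, then $\sup_fR_T\ge T^{\kappa_1-\zeta}$.
2. For every $\rho$, $\sup_fR_T\ge T^{\kappa_2(1/2)}/C$.
3. If $\nu\ge1$ and $\rho$ is a distortion measure with tail index $\theta$, then $\sup_fR_T\ge T^{\kappa_2(\theta)-\zeta}$.

The proof is in Appendix A.5. For part 1, we show that the mean is the only law-invariant coherent risk measure determined by finitely many moments. We then give every region of decisions a random loss profile, and hide one safer profile by matching moments. This adapts the method of Lepski, Nemirovski, and Spokoiny (1999) for estimating nonsmooth norms. Parts 2 and 3 use hidden bumps, as in Scarlett, Bogunovic, and Cevher (2017).

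**Corollary 1.** Suppose that $\rho$ is not the mean and has tail index $\theta$. Suppose also that either $\theta\ge1/2$, or $\nu\ge1$ and $\rho$ is a distortion measure. Under Assumptions 1 and 2 with $r\ge D_c(1/2+\nu/D)$, the minimax regret is
$$T^{\kappa(\min\{\theta,1/2\})+o(1)}.$$
For CVaR, Assumption 2 is unnecessary.

*Proof.* Theorem 1 applies with $\vartheta=0$ and with every $0<\vartheta<\min\{\theta,1/2\}$, and $\kappa$ is continuous. Theorem 2 covers CVaR. Theorem 3 gives the matching lower bounds. ∎

For the mean, Lemma 3 in the appendix with $w\equiv1$, together with Theorem 3(2), gives the exponent $\kappa_2(1/2)$. The inequality $\kappa_1\le\kappa_2(1/2)$ simplifies to $2\nu D_c\le D_x^2-D_c^2$, which is the criterion stated in the introduction.

As an example, take $\nu=5/2$ with the dimensions $D_x=3$ and $D_c=2$ of the portfolio benchmark of Cakmak et al. (2020). Here $r=2$ suffices, and $\sqrt{T\gamma_T}$ has exponent $3/4$.

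| Objective | Minimax regret exponent |
|---|---|
| Mean | $13/20$ |
| CVaR, $\chi^2$ ball, mean plus semideviation | $2/3$ |
| Distortion $\psi(u)=u^{1/4}$ | $7/10$ |
| Total variation ball | $3/4$ |

## 5 Conclusion

In this paper, we determine the minimax regret exponent of risk-averse BO with an uncontrollable continuous context, for CVaR and for a broad class of coherent risk measures. Not knowing the context density leaves the exponent unchanged for CVaR, and for the other measures when the density is smooth enough.

Some cases remain open. When $\theta<1/2$ and $\kappa_2(\theta)>\kappa_1$, our bounds match only for distortion measures with $\nu\ge1$. In particular, they do not match for Kullback–Leibler balls. Value at risk is not coherent and is not covered. The lower bounds are proved only for a learner that cannot choose the context. Finally, the algorithms are designed for analysis, and we have not evaluated them empirically.

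## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.

Bartlett, P.; Dani, V.; Hayes, T.; Kakade, S.; Rakhlin, A.; and Tewari, A. 2008. High-probability regret bounds for bandit online linear optimization. *COLT*.

Birman, M.; and Solomjak, M. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.

Bubeck, S.; Cesa-Bianchi, N.; and Kakade, S. 2012. Towards minimax policies for online linear optimization with bandit feedback. *COLT*.

Cakmak, S.; Astudillo, R.; Frazier, P.; and Zhou, E. 2020. Bayesian optimization of risk measures. *NeurIPS*.

Dupont, T.; and Scott, R. 1980. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*

Föllmer, H.; and Schied, A. 2016. *Stochastic Finance*, 4th edition. De Gruyter.

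Huang, X.; Song, L.; Xue, K.; and Qian, C. 2024. Stochastic Bayesian optimization with unknown continuous context distribution via kernel density estimation. *AAAI*.

Husain, H.; Nguyen, V.; and van den Hengel, A. 2023. Distributionally robust Bayesian optimization with φ-divergences. *NeurIPS*.

Inatsu, Y. 2025. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. *TMLR*.

Jouini, E.; Schachermayer, W.; and Touzi, N. 2006. Law invariant risk measures have the Fatou property. *Adv. Math. Econ.*

Kirschner, J.; Bogunovic, I.; Jegelka, S.; and Krause, A. 2020. Distributionally robust Bayesian optimization. *AISTATS*.

Kirschner, J.; and Krause, A. 2019. Stochastic bandits with context distributions. *NeurIPS*.

Kusuoka, S. 2001. On law invariant coherent risk measures. *Adv. Math. Econ.*

Lepski, O. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*

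Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.

Liu, Y.; Wang, Y.; and Singh, A. 2021. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.

Margraf, V.; Hanselle, J.; Bengs, V.; Lebedeva, S.; Hüllermeier, E.; and Wever, M. 2026. Bayesian optimization of CVaR with unknown hyperparameters. arXiv:2610.18306.

Namkoong, H.; and Duchi, J. 2016. Stochastic gradient methods for distributionally robust optimization with f-divergences. *NeurIPS*.

Neu, G.; Olkhovskaya, J.; and Vakili, S. 2024. Adversarial contextual bandits go kernelized. *ALT*.

Nguyen, Q. P.; Dai, Z.; Low, B. K. H.; and Jaillet, P. 2021a. Value-at-risk optimization with Gaussian processes. *ICML*.

Nguyen, Q. P.; Dai, Z.; Low, B. K. H.; and Jaillet, P. 2021b. Optimizing conditional value-at-risk of black-box functions. *NeurIPS*.

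Rockafellar, R. T.; and Uryasev, S. 2000. Optimization of conditional value-at-risk. *Journal of Risk*.

Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Tay, S. S.; Foo, C. S.; Urano, D.; Leong, R.; and Low, B. K. H. 2022. Efficient distributionally robust Bayesian optimization with worst-case sensitivity. *ICML*.

Vakili, S.; Khezeli, K.; and Picheny, V. 2021. On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

Wendland, H. 2005. *Scattered Data Approximation*. Cambridge University Press.

## Appendix A: Detailed Proofs

Let $\Lambda$ be a sufficiently large constant multiple of $\log T$. For a cube $S\subset[0,1]^D$, let $|f|_S$ be the order-$s$ Sobolev–Slobodeckij seminorm on $S$. It increases with $S$, and $\sum_S|f|_S^2\le1$ over disjoint cubes.

We use the following consequence of the Bramble–Hilbert lemma (Dupont and Scott 1980), Sobolev embedding and scaling. If $S$ has side $h$, there is a polynomial $P_S$ of degree at most $m$ with
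$$\sup_S|f-P_S|\le Ch^\nu|f|_S.\tag{3}$$
In particular, $P_S$ has bounded coefficients in the rescaled coordinates of $S$.

### A.1 Proof of Lemma 1

Clipping does not increase the uniform error. The normalizing constant lies in $[p_-,p_+]$ and differs from $1$ by at most that error. This gives $C^{-1}\le\hat p_t\le C$ and reduces the error bound to the unclipped estimate.

Its bias is at most $Ch_t^r$ by Taylor's theorem. Put $J=h_t^{-D_c}\le Ct$. The range of $\Pi_{h_t}$ has an orthonormal basis with a constant number of elements per cube, each bounded by $C\sqrt J$. By Bernstein's inequality, with probability at least $1-1/T$, every empirical coefficient has error at most $C\Lambda/\sqrt t$. The uniform stochastic error is then at most $C\Lambda\sqrt{J/t}$. Since $\delta_t\le C$ always, the choice of $h_t$ gives the bound on $\mathbb E\delta_t$.

Finally, let $u$ and $\hat u$ be the probabilities of a set under $p$ and $\hat p_t$. Then $|\hat u-u|\le u\delta_t/p_-$. For $u>0$, concavity gives
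$$|\psi(\hat u)-\psi(u)|\le\psi(u)|\hat u-u|/u\le\delta_t/p_-,$$
and for $u=0$ the difference is zero. Apply (R1) to $g+\|g\|_\infty$. ∎

### A.2 Analysis of the Regression Estimate

**Construction.** Let $\sigma_i=2^{-i}$ for $0\le i\le i_*=\lceil\log_2T\rceil$. We use dyadic side lengths $h$ down to the first one with $h^\nu\le\sigma_{i_*}$. There are $\mathcal O(\log T)$ of them. Write $J=h^{-D_c}$.

For each dyadic cube $Q\subset\mathcal X$ of side $h$ and each $\sigma\in\{\sigma_1,\dots,\sigma_{i_*}\}$, keep an initially empty set $\mathcal T_{Q,\sigma}$ of iterations and the matrix
$$A=JI+\sum_{t\in\mathcal T_{Q,\sigma}}v_Q(x_t)v_Q(x_t)^\top.$$
Say that $(Q,\sigma)$ *covers* $x\in Q$ if $v_Q(x)^\top A^{-1}v_Q(x)\le\sigma^2/J$. Iteration $t$ is added to $\mathcal T_{Q,\sigma}$ exactly when $x_t\in Q$ is not currently covered. Each addition multiplies $\det A$ by at least $1+\sigma^2/J$, and the determinant grows by at most a factor $T^C$ in total. Hence
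$$|\mathcal T_{Q,\sigma}|\le C\Lambda J/\sigma^2.\tag{4}$$

For each dyadic cube $R\subset\mathcal C$ of side $h$, fit a ridge regression on $S=Q\times R$. It uses the iterations of $\mathcal T_{Q,\sigma}$ with $c_t\in R$, the features $\Phi=v_Q\otimes v_R$, and the Gram matrix $G=\Lambda I+\sum\Phi_t\Phi_t^\top$.

To define $\hat f_t(x,c)$, use the data before iteration $t$. Let $H\ge B$ be a sufficiently large multiple of $\sqrt\Lambda$, and set $g_0=0$. For $i=1,\dots,i_*$:

- If no $(Q,\sigma_i)$ covers $x$, set $g_i=g_{i-1}$.
- Otherwise, take the smallest such $Q$. Let $g_i$ be its ridge prediction at $(x,c)$, clipped to $[g_{i-1}-H\sigma_{i-1},\,g_{i-1}+H\sigma_{i-1}]$.

Set $\hat f_t(x,c)=g_{i_*}$, so that $|\hat f_t|\le2H$.

**Lemma 2.** Let $e_t=|\hat f_t(x_t,\cdot)-f(x_t,\cdot)|$. For any decision rule and any possibly random densities $p_t\le C$,
$$\mathbb E\sum_{t=1}^T\rho_{p_t}(e_t)=\tilde{\mathcal O}(T^{\kappa(\vartheta)}).$$

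*Proof.* **Step 1: one ridge regression.** With probability at least $1-1/T$, the following hold for all $S$, all $\sigma$ and all times:
$$G\succeq\frac{A\otimes I}{CJ},\qquad n_S\le\frac{C\Lambda}{\sigma^2},\qquad\Big\|\sum\xi_t\Phi_t\Big\|_{G^{-1}}\le C\sqrt\Lambda.\tag{5}$$
Here $n_S$ is the number of observations used.

To see this, recall that for adapted $Z_t\in[0,1]$ with conditional means $\mu_t$, both $\exp\sum(\mu_t/2-Z_t)$ and $\exp\sum(Z_t-2\mu_t)$ are supermartingales. So, except with probability $2e^{-\Lambda/4}$, at all times
$$\tfrac12\sum\mu_t-\Lambda/4\le\sum Z_t\le2\sum\mu_t+\Lambda/4.$$

Membership in $\mathcal T_{Q,\sigma}$ is decided before $c_t$ is drawn. By Assumption 1, the conditional mean of $\mathbf 1\{c_t\in R\}\Phi_t\Phi_t^\top$ dominates $(CJ)^{-1}v_Q(x_t)v_Q(x_t)^\top\otimes I$. Apply the lower inequality to $(u^\top\Phi_t)^2$ on the iterations used, for $u$ in a $1/T$-net of the unit sphere. The dimension is constant, and passing to the whole sphere costs $\mathcal O(1)$. This proves the first claim in (5).

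The second claim follows from the upper inequality, (4), and $\mathbb P(c_t\in R)\le p_+/J$. The third is the self-normalized bound of Abbasi-Yadkori, Pál, and Szepesvári (2011): except with probability $e^{-\Lambda}$, the squared norm is at most $2\Lambda+\log\det(G/\Lambda)$ at all times. All union bounds involve at most $T^C$ events.

Assume (5), since its failure contributes only $\mathcal O(H)$ to the expectation. If $(Q,\sigma)$ covers $x$, then $\|\Phi(x,c)\|_{G^{-1}}\le C\sigma$ for every $c\in R$. Adding the noise, ridge bias and approximation errors, the prediction error is at most
$$C\sigma\big(\sqrt\Lambda+\sqrt{n_S}\,h^\nu|f|_S\big)+Ch^\nu|f|_S.$$
This is at most $H\sigma$ whenever $h^\nu|f|_S\le\sigma$.

**Step 2: adaptation.** Let $\mathcal P_\sigma$ be the partition of $[0,1]^D$ into maximal dyadic cubes with $h^\nu|f|_S\le\sigma$. The inequality is inherited by subcubes. The parent of any proper cube in $\mathcal P_\sigma$ violates it, so $\mathcal P_\sigma$ contains at most $Ch^{2\nu}/\sigma^2$ cubes of side $h$. In particular, side $h$ occurs only if $\sigma\le Ch^\nu$.

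Call $(x,c)$ *$i$-good* if $(Q,\sigma_i)$ covers $x$, where $Q\times R\in\mathcal P_{\sigma_i}$ contains $(x,c)$. The prediction used at step $i$ then comes from a subcube of $Q\times R$, and has error at most $H\sigma_i$.

If the point is good at steps $1,\dots,i$, induction gives $|g_i-f|\le H\sigma_i$, because each clipping interval contains $f(x,c)$. Later steps move the estimate by at most $2H\sigma_i$. Considering the first step that is not good gives
$$|\hat f_t-f|\le H\sigma_{i_*}+6H\sum_i\sigma_i\mathbf 1\{\text{not }i\text{-good}\}.\tag{6}$$

**Step 3: summation.** Fix $\sigma$ and a side $h$ that occurs in $\mathcal P_\sigma$. For $Q$ of side $h$, let $M_Q$ count the cubes $R$ with $Q\times R\in\mathcal P_\sigma$, and let $T_Q$ be the final size of $\mathcal T_{Q,\sigma}$.

The cube $Q$ contributes to (6) at $x_t$ only during those $T_Q$ iterations, and only on contexts of total volume $M_Q/J$. By subadditivity and the bound on $\varphi$, it suffices to bound each of the $\mathcal O(\log^2T)$ quantities
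$$\Gamma=\sigma\sum_QT_Q(M_Q/J)^\alpha,\qquad\alpha=\min\Big\{\vartheta,\frac D{4\nu+4D}\Big\}<\frac14.$$

Let $n=\sum_QT_Q\le T$. Hölder's inequality, (4), and $\sum_QM_Q\le Ch^{2\nu}/\sigma^2$ give
$$\Gamma\le\sigma n^{1-\alpha}\Big(\sum_QT_QM_Q/J\Big)^\alpha\le C\Lambda\,\sigma^{1-4\alpha}h^{2\nu\alpha}n^{1-\alpha}.\tag{7}$$
Summing (4) over $Q$ gives $\sigma^2\le C\Lambda/(nh^D)$. Substituting this in (7),
$$\Gamma=\tilde{\mathcal O}\big(T^{1/2+\alpha}h^{(2\nu+2D)\alpha-D/2}\big).\tag{8}$$

If $\alpha=D/(4\nu+4D)$, this is $\tilde{\mathcal O}(T^{\kappa_1})$. Otherwise $\alpha=\vartheta$, and the exponent of $h$ in (8) is negative. For $h\ge h_*$, (8) gives $\Gamma=\tilde{\mathcal O}(Th_*^{\nu+\vartheta D})$. For $h<h_*$, substituting $\sigma\le Ch^\nu$ in (7) gives
$$\Gamma=\tilde{\mathcal O}\big(T^{1-\vartheta}h_*^{\nu(1-2\vartheta)}\big)=\tilde{\mathcal O}(Th_*^{\nu+\vartheta D}).$$
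Since $D\ge D_c$, both are $\tilde{\mathcal O}(T^{\kappa_2(\vartheta)})$. ∎

### A.3 Analysis of the Bandit Step

**Lemma 3.** Suppose that $w_{t,x}$ and $\beta_{t,x}$ are determined before $x_t$ is drawn, with $|\beta_{t,x}|\le C$, $\int|w_{t,x}|p\le C$ and $\int w_{t,x}^2p\le CV$. Then, for every $x\in\mathcal X_T$,
$$\mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big)\le CT\epsilon\log T=\tilde{\mathcal O}(T^{\kappa_2(\vartheta)}).$$

*Proof.* Let $N=h_*^{-D_x}$. The parameters satisfy $1\le NV=\epsilon^2h_*^{-2s}\le T\epsilon^2$. Hence $\eta NV\le\epsilon$ and $\eta\le1$. From the definition of $k_t$,
$$k_t(x,x)\le T,\qquad\sum_z\pi_t(z)k_t(x,z)^2\le k_t(x,x),\qquad\sum_{x\in Q}\pi_t(x)k_t(x,x)\le C.\tag{9}$$

Write $\mathbb E_t$ for expectation given the past. Fix $x\in Q$, and for $z\in Q$ put
$$g(z)=\int w_{t,x}\big(f(z,\cdot)-\beta_{t,x}\big)p.$$
Replace $f$ on each cube $Q\times R$ of side $h_*$ by the polynomial in (3). At every $z$, the $L^2(p)$ error is at most $Ch_*^{\nu+D_c/2}$. By Cauchy–Schwarz, $g(z)=v_Q(z)^\top a+d(z)$ with $|d|\le C\epsilon$. Also $\|a\|\le C$, since $\int|w_{t,x}|p\le C$.

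The context $c_t$ is independent of $x_t$, so
$$\mathbb E_tX_t(x)-\ell_t(x)=-d(x)-\tfrac1Tv_Q(x)^\top\Sigma_{t,Q}^{-1}a+\sum_{z\in Q}\pi_t(z)k_t(x,z)d(z).$$
By (9), the three terms have absolute values at most $C\epsilon$, $C\sqrt{k_t(x,x)/T}$ and $C\epsilon\sqrt{\pi_t(Q)k_t(x,x)}$.

Independence also gives $\mathbb E_tX_t(x)^2\le C(1+Vk_t(x,x))$. Clipping changes the mean by at most $\eta\,\mathbb E_tX_t(x)^2$. For $C_0$ large enough, we obtain
$$\ell_t(x)-2b_t(x)-C\epsilon\le\mathbb E_t\hat\ell_t(x)\le\ell_t(x)+C\epsilon.\tag{10}$$

By (9) and Cauchy–Schwarz,
$$\eta b_t\le C,\qquad\sum_x\pi_t(x)b_t(x)\le C\big(\sqrt{N/T}+\epsilon+\eta VN\big)\le C\epsilon.\tag{11}$$
Thus $|\eta\hat\ell_t|\le C$, and the usual exponential weights argument gives
$$\sum_t\Big(\sum_z\pi_t(z)\hat\ell_t(z)-\hat\ell_t(x)\Big)\le\frac{\log|\mathcal X_T|}\eta+C\eta\sum_t\sum_z\pi_t(z)\hat\ell_t(z)^2.$$
By the second moment bound and (11), each iteration contributes at most $C(\eta VN+\epsilon)\le C\epsilon$ to the last term in expectation. Taking expectations and using (10) and (11) proves the lemma. ∎

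### A.4 Proofs of the Regret Upper Bounds

*Proof of Theorem 1.* Fix $t$ and $x$, and write $q=q_{t,x}$, $\Pi=\Pi_{h_*}$ and $J=h_*^{-D_c}$. Let $q_R=\int_Rq$ for each dyadic cube $R$ of side $h_*$.

By (R2), any $j$ such cubes have total $q$-mass at most $C(j/J)^\vartheta$. The $j$th largest mass is therefore at most $Cj^{\vartheta-1}J^{-\vartheta}$, and
$$\sum_Rq_R^2\le CJ^{-2\vartheta}\log T=CV/J.\tag{12}$$
On $R$ we have $|\Pi q|\le CJq_R$. Hence $\|\Pi q\|_1\le C$ and $\|\Pi q\|_2^2\le CV$. Together with Lemma 1, this verifies the conditions of Lemma 3.

Next we compare $\ell_t(x)=\int(\Pi q)f(x,\cdot)\,p/\hat p_t$ with $\int qf(x,\cdot)$. Replacing $p/\hat p_t$ by $1$ costs at most $C\delta_t$. Let $Q$ be the cube of side $h_*$ containing $x$. Since $\Pi$ is self-adjoint and reproduces polynomials, (3) and (12) give
$$\Big|\int(\Pi q-q)f(x,\cdot)\Big|=\Big|\int q\,(\Pi-I)f(x,\cdot)\Big|\le Ch_*^\nu\sum_Rq_R|f|_{Q\times R}\le C\epsilon.$$
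So $|\ell_t(x)-\int qf(x,\cdot)|\le C(\epsilon+\delta_t)$. By (R2) and Lemma 1, every $x\in\mathcal X_T$ satisfies
$$\ell_t(x)\le F(x)+C(\epsilon+\delta_t).\tag{13}$$

At $x=x_t$, the choice of $q$, (R2) and subadditivity give
$$\int qf(x_t,\cdot)\ge\rho_{\hat p_t}(\hat f_t(x_t,\cdot))-\rho_{\hat p_t}(e_t)-\tfrac1T\ge\rho_{\hat p_t}(f(x_t,\cdot))-2\rho_{\hat p_t}(e_t)-\tfrac1T.$$
Using Lemma 1 again,
$$F(x_t)-\ell_t(x_t)\le2\rho_{\hat p_t}(e_t)+C(\epsilon+\delta_t).\tag{14}$$

Insert (13) and (14) in (2), sum over $t$, and apply Lemmas 1–3. The grid adds at most $C$. Finally, $(r+D_c)/(2r+D_c)\le\kappa_1=(s+D)/(2s+D)$ holds exactly when $r\ge sD_c/D=D_c(1/2+\nu/D)$. ∎

*Proof of Theorem 2.* The weights lie in $[0,1/\tau]$, so Lemma 3 applies. For brevity, omit the subscripts of $w$ and $\beta$. At $x_t$,
$$\ell_t(x_t)\ge\beta+\frac1\tau\int\big(\hat f_t(x_t,\cdot)-\beta\big)_+p-\frac1\tau\int e_tp\ge F(x_t)-\frac2\tau\int e_tp.$$
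Since $\int e_tp\le\rho_p(e_t)$, Lemma 2 bounds the sum of the first terms in (2).

At $x^\circ$, let $\beta^*\in[-B,B]$ attain the minimum in the definition of CVaR. Then
$$\ell_t(x^\circ)=\beta^*+\int w\big(f(x^\circ,\cdot)-\beta^*\big)p+(\beta-\beta^*)\Big(1-\int wp\Big).$$
The first two terms sum to at most $F(x^\circ)$, because $0\le w\le1/\tau$. The last is the conditional mean of $(\beta-\beta^*)(1-w(c_t))$. The threshold update gives
$$(\beta-\beta^*)(1-w(c_t))\le\frac{\sqrt T}2\big[(\beta_{t,x^\circ}-\beta^*)^2-(\beta_{t+1,x^\circ}-\beta^*)^2\big]+\frac1{2\tau^2\sqrt T}.$$
These bounds sum to $\mathcal O(\sqrt T)$. Lemma 3 handles the middle term of (2). ∎

### A.5 Proof of the Lower Bounds

In this part, $p$ is uniform and $1/h$ is an even integer. Divide $\mathcal X$ into $N=h^{-D_x}$ cubes $Q_i$ and $\mathcal C$ into $J=h^{-D_c}$ cubes $R_j$. Let $u_i$ and $w_j$ be rescaled copies of fixed smooth bumps, supported inside $Q_i$ and $R_j$, with values in $[0,1]$ and maximum $1$. Let $T_i$ be the number of plays in $Q_i$.

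Suppose that a smooth function has support of volume $v$, and that its derivatives of each order $l\le m$ are bounded by $Cah^{-l}$. Interpolation between $L^2$ and $H^m$ bounds its $H^s$ norm by
$$Ca\sqrt v\,h^{-s}.\tag{15}$$

**Lemma 4.** Suppose that $\rho$ is not the mean, and fix $k\ge1$. There are $\omega>0$ and finitely supported laws $\mu_0,\mu_1$ with the same first $k$ moments, such that $g=\sum_jZ_jw_j$ has the following properties.

- If the $Z_j$ are i.i.d. from $\mu_1$, then $\rho_p(g)\le0$.
- If they are i.i.d. from $\mu_0$, then $\rho_p(g)\ge2\omega$ with probability at least $1-2e^{-J/C}$.

*Proof.* A function $\psi\in\Psi$ with $\psi(1/2)=1/2$ is the identity, by concavity. Hence $\varphi(1/2)>1/2$.

Let $l_0,\dots,l_k$ be the Lagrange polynomials for the nodes $0,-1,\dots,-k$. For a large constant $M$, put
$$\lambda_i=\tfrac12\big(l_i(1/M)+l_i(-1/M)\big).$$
The signed measure $\lambda$ with masses $\lambda_i$ at $-iM$ has the same moments of orders $0,\dots,k$ as the uniform law on $\{-1,1\}$. For $i\ge1$, we have $l_i(0)=0$ and the linear term cancels. Thus $|\lambda_i|\le C_kM^{-2}$ for a constant $C_k\ge1$, and $\lambda_0>0$ for large $M$.

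Let $\delta=kC_kM^{-2}$, let $U$ be uniform on $\{-M,\dots,-kM\}$, and define
$$\mu_0=(1-\delta)\,\mathrm{Unif}\{-1,1\}+\delta U,\qquad\mu_1=(1-\delta)\lambda+\delta U.$$
For large $M$, we have $\delta<1/4$, and both are probability measures with the same first $k$ moments. Since $\mu_1$ is supported on $(-\infty,0]$, the first property holds.

Under $\mu_0$, Hoeffding's inequality shows that, with the stated probability, at least $(1/2-\delta)J$ coefficients equal $1$ and at most $2\delta J$ are below $-1$. Put $\iota=4\delta kM=\mathcal O(1/M)$. The largest $J/2$ coefficients then have average at least $1-\iota$, and the others have average at least $-1-\iota$.

Apply (R3), conditioning on which of these two groups of cubes contains $c$. If $\bar w>0$ is the average of a bump over its cube, then
$$\rho_p(g)\ge\bar w\big(2\varphi(1/2)-1-\iota\big).$$
For large $M$ the right side is positive, and we call it $2\omega$. ∎

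**Lemma 5.** Let $\mu_0,\mu_1$ be as above, and let $\xi\sim\mathcal N(0,1)$ be independent of $Z$. For all $v\ge0$, the laws of $vZ+\xi$ under $Z\sim\mu_0$ and $Z\sim\mu_1$ have squared Hellinger distance at most $Cv^{2k+2}$.

*Proof.* The claim is trivial for $v>1$. For $v\le1$, the densities relative to $\mathcal N(0,1)$ are $L_i(z)=\mathbb E_{\mu_i}\exp(vZz-v^2Z^2/2)$. Their Taylor expansions in $v$ agree through order $k$. Since $Z$ is bounded, $|L_0-L_1|\le Cv^{k+1}e^{C|z|}$ and $L_0\ge e^{-C(1+|z|)}$. Integrating $(L_0-L_1)^2/L_0$ against the Gaussian density proves the claim. ∎

*Proof of Theorem 3(1).* Fix $\zeta'\in(0,1)$ and an integer $k\ge1$ with $(k+1)\zeta'>D_c$. Take $h\asymp T^{-1/(2s+D-\zeta')}$ and
$$f(x,c)=a\sum_iu_i(x)\big(g_i(c)-\omega\big),\qquad g_i=\sum_jZ_{ij}w_j,\qquad a=a_0h^s.$$
By (15), every such $f$ with coefficients in the supports of $\mu_0$ and $\mu_1$ lies in the unit ball when $a_0$ is small.

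Under $\mathbb P_0$, all coefficients are i.i.d. from $\mu_0$. Under $\mathbb P_i$, row $i$ is instead drawn from $\mu_1$. For $x\in Q_l$, we have $F(x)=au_l(x)(\rho_p(g_l)-\omega)$. By Lemma 4 and a union bound, with $\mathbb P_i$-probability $1-o(1)$ we have $F\ge0$ outside $Q_i$ and $\min F\le-a\omega$. Every decision outside $Q_i$ then has regret at least $a\omega$.

We realize the interaction as follows. Each cube $Q_l$ has a list of samples $(c,\,z=ag_l(c)+\xi)$, independent given $g_l$. A play $x\in Q_l$ consumes the next sample and returns $c$ together with
$$y=u_l(x)(z-a\omega)+\sqrt{1-u_l(x)^2}\,\xi',$$
where $\xi'$ is a fresh standard Gaussian. This has the required law.

Choose $i$ with $\mathbb E_0T_i\le T/N$, and let $n=\lfloor4T/N\rfloor$. Markov's inequality gives $\mathbb P_0(T_i\le n)\ge3/4$. This event depends on list $i$ only through its first $n$ samples. The other lists and the remaining randomness are independent of list $i$ and have the same law under $\mathbb P_0$ and $\mathbb P_i$.

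Condition on the contexts of those $n$ samples, and let $n_j$ of them lie in $R_j$. Observations in different cubes are independent. A sufficient statistic in $R_j$ has the form $v_jZ_{ij}+\xi$ with $v_j^2\le a^2n_j$. Each $n_j$ is binomial with mean $n/J\ge1$, so $\mathbb En_j^{k+1}\le C(n/J)^{k+1}$.

By Lemma 5 and subadditivity over products, the squared Hellinger distance between the two laws of the $n$ samples is at most
$$CJ(a^2n/J)^{k+1}\le Ch^{-D_c}\big(Th^{2s+D}\big)^{k+1}\le Ch^{(k+1)\zeta'-D_c}=o(1).$$
Therefore $\mathbb P_i(T_i\le n)\ge3/4-o(1)$. Since $n=o(T)$, the regret averaged over $f$ is at least $Ta\omega/2$ for large $T$. This has order $T^{1-s/(2s+D-\zeta')}$, and the exponent tends to $\kappa_1$ as $\zeta'\to0$. ∎

*Proof of Theorem 3(2) and 3(3).* Take $h\asymp T^{-1/(2s)}$, and let $a_0$ be a sufficiently small constant.

For part 2, let $f_0=0$ and $f_i=-a_0h^{\nu+D_c/2}u_i(x)$. Under $f_i$, every decision outside $Q_i$ has regret
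$$\Delta=a_0h^{\nu+D_c/2}.$$

For part 3, let $S(c)$ be the sum of the coordinates of $c$. Choose a constant $a_1>0$ so that $f_0=-a_1S$ has norm at most $1/2$. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$W(c)=\chi(S(c)/h),\qquad f_i=f_0-a_0h^\nu u_i(x)W(c).$$
Since $\nu\ge1$ and $a_0$ is small, both $f_i(x,\cdot)$ and $W$ are nonincreasing functions of $S$. Comonotone additivity gives
$$\rho_p(f_i(x,\cdot))=\rho_p(f_0)-a_0h^\nu u_i(x)\rho_p(W).$$
So every decision outside $Q_i$ has regret
$$\Delta=a_0h^\nu\rho_p(W)\ge a_0h^\nu\varphi(h^{D_c}/C)=h^{\nu+\theta D_c+o(1)}.$$

In both cases, (15) shows that $f_i$ lies in the unit ball. Also,
$$\int\big(f_i(x,c)-f_0(x,c)\big)^2dc\le a_0^2h^{2\nu+D_c}\,\mathbf 1\{x\in Q_i\}.$$
Choose $i$ with $\mathbb E_{f_0}T_i\le T/N$. By the chain rule, the Kullback–Leibler divergence between the interactions under $f_0$ and $f_i$ is at most $a_0^2Th^{2s}/2\le1/8$. Markov's and Pinsker's inequalities give
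$$\mathbb P_{f_i}(T_i>T/2)\le2/N+1/4\le1/2$$
for large $T$. Hence $R_T\ge T\Delta/4$ under $f_i$. Substituting the two values of $\Delta$ proves parts 2 and 3. ∎
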